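# Shared Witnesses and the High-Probability Sampling Complexity of Condorcet Winner Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many duels are needed, with probability $1-\delta$, to identify the Condorcet winner among $K$ arms. The best published guarantee, due to Saad, Thuot and Verzelen, is the smaller of two costs, multiplied by several logarithmic factors. Either the winner eliminates every arm, or every arm searches separately for an opponent that beats it. We give an algorithm that achieves the best choice arm by arm, and that pays only once for an opponent shared by many arms. Its budget can be smaller than the earlier bound by a factor of order $K$. Apart from an additive iterated-logarithm term, the only logarithmic overhead left is $\log(2+K/\log(1/\delta))$, and it multiplies only the cost of finding opponents. We prove that this factor cannot be reduced. Up to these two overheads, we also give a matching lower bound for prescribed winner gaps, loss profiles and sharing patterns.

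## 1. Motivation and High-Level Overview

Rankers, recommenders and language models are often evaluated by asking which of two candidates is better. With many candidates, only a small part of the pairs can be examined carefully, so the choice of pairs determines the cost of the evaluation.

In the dueling bandit model there are $K\ge2$ arms. A duel between $i$ and $j$ is won by $i$ with probability $1/2+\Delta_{i,j}$, independently of the past. The gap matrix $\boldsymbol\Delta$ is skew-symmetric and unknown. We say that $i$ *beats* $j$ if $\Delta_{i,j}>0$. Our only assumption is that some arm $i^*$, the *Condorcet winner* (CW), beats all the others.

**Objective.** An algorithm chooses duels sequentially, stops after a random number $N_\delta$ of them, and returns an arm. It is *$\delta$-correct* if it returns $i^*$ with probability at least $1-\delta$ whenever a CW exists. We want bounds on the budget $N_\delta$ that hold with probability $1-\delta$. Throughout, $c$ and $C$ denote positive universal constants, and
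$$L=\log(1/\delta),\qquad \Lambda=\lceil\log_2(2+K/L)\rceil .$$

**State of the art.** Maiti et al. (2024) attain $H_{\rm cw}(\delta)=L\sum_{i\ne i^*}\Delta_{i^*,i}^{-2}$ up to logarithmic factors. Saad, Thuot and Verzelen (2026), cited below as STV, also exploit duels between suboptimal arms. Let $\Delta_{i,(1)}\le\Delta_{i,(2)}\le\cdots$ be the negative entries of row $i$. Their Theorem 2.1 states that, with probability $1-\delta$,
$$N_\delta\le\tilde c\left(H_{\rm cw}(\delta)\wedge\min_{\boldsymbol s}\Big\{\sum_{i\ne i^*}\frac{L}{\Delta_{i,(s_i)}^2}+\sum_{i\ne i^*}\frac{K}{s_i\Delta_{i,(s_i)}^2}+\max_{i\ne i^*}\frac{KL}{s_i\Delta_{i,(s_i)}^2}\Big\}\right).\tag{1}$$
The factor $\tilde c$ contains powers of $\log K$, a factor $\log\log(1/\delta)$, and the sixth power of the logarithm of the complexity. STV show that the second expression in (1) is minimax optimal, up to logarithms, over a class of matrices built from $\boldsymbol\Delta$. In that class, the winner's row may change and the strong opponents of different arms may be unrelated.

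> **Question.** What can be gained when the winner handles only some of the arms, or when many arms lose to the same opponent? Which of the logarithms in (1) are necessary?

**Contributions.** Our complexity measure is an optimum over ways of ruling out the suboptimal arms.

A *plan* $\mathcal P$ partitions $[K]\setminus\{i^*\}$ into a possibly empty set $S$, which is left to the winner, and nonempty *groups* $G$. Each group has a nonempty set $W_G$ of *witnesses*, each of which beats every member of $G$. We require $|G|=1$ or $|W_G|=1$. Thus a group is either one arm with any number of witnesses, or several arms sharing one witness.

Write $\Delta_{j,G}=\min_{i\in G}\Delta_{j,i}$ and define
$$\gamma_G=\min_{j\in W_G}\Delta_{j,G},\qquad b_G=\frac{K}{\sum_{j\in W_G}\Delta_{j,G}^2}.$$
The *margin* of arm $i$ is $\gamma_i=\gamma_G$ if $i\in G$, and $\gamma_i=\Delta_{i^*,i}$ if $i\in S$. A plan has two main costs:

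- The *certification cost* is $H_{\rm certify}(\mathcal P,\delta)=\sum_{i\ne i^*}L/\gamma_i^2$.
- The *exploration cost* is $H_{\rm explore}(\mathcal P,\delta)=\sum_Gb_G+L\max_Gb_G$, or zero if there are no groups. Each group is charged once, whatever its size, and $S$ is not charged.

We also set $H_{\rm lil}(\mathcal P)=\sum_{i\ne i^*}\gamma_i^{-2}\log\log(e/\gamma_i)$. Our algorithm takes only $K$ and $\delta$ as input. By Theorem 2.1, with probability at least $1-\delta$,
$$N_\delta\le C\min_{\mathcal P}\big\{H_{\rm certify}(\mathcal P,\delta)+H_{\rm lil}(\mathcal P)+\Lambda\,H_{\rm explore}(\mathcal P,\delta)\big\}.\tag{2}$$

The two expressions in (1) come from special plans. Placing every suboptimal arm in $S$ gives $H_{\rm cw}(\delta)$. Making each arm $i$ a group, with its $s_i$ strongest opponents as witnesses, gives $\gamma_i=|\Delta_{i,(s_i)}|$ and $b_{\{i\}}\le K/(s_i\Delta_{i,(s_i)}^2)$. Hence (2) implies (1) on every instance.

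Theorem 3.1 shows that the certification and exploration costs are necessary up to a universal constant. Theorem 3.2 shows that $\Lambda$ cannot be replaced by a factor of smaller order.

**Emblematic regimes.** In the two explicit examples below, $\delta$ is fixed, arm 1 is the CW, and unspecified pairs are tied.

- *A few dominant opponents.* Suppose every suboptimal arm loses by at least $\gamma$ to one of $\kappa$ unknown arms. Then (2) is at most
$$CK\gamma^{-2}\big(\Lambda(\kappa+L)+\log\log(e/\gamma)\big).$$
For example, take
$$\Delta_{1,2}=\Delta_{2,i}=\tfrac14,\qquad\Delta_{1,i}=\tfrac1{4K}\qquad(i\ge3).\tag{3}$$
Here (2) is $O(K\log K)$, while (1) is of order $K^2$ even without $\tilde c$.

- *One near-tie with the winner.* Take $\Delta_{1,2}=1/(4K)$ and $\Delta_{1,i}=\Delta_{i,2}=1/4$ for $i\ge3$. Both expressions in (1) are of order $K^2$. The plan with $S=W_{\{2\}}=\{3,\dots,K\}$ gives $O(K)$.

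- *Small error probability.* If $\delta\le e^{-K}$, then $\Lambda=2$. If also $L\ge\max_i\log\log(e/\gamma_i)$, then $H_{\rm lil}\le H_{\rm certify}$, and (2) has no logarithmic overhead at all.

**Technical ideas.** Elimination tests never estimate a gap. An arm is removed once it has accumulated enough defeats, and a counting identity bounds the cost of all these tests deterministically. An opponent that eliminates an arm is at once tried on other arms, and it also receives more weight in later searches. A single supermartingale then controls the searches of all groups together, which avoids union bounds over arms.

**Organization.** Section 2 gives the algorithm and the upper bound. Section 3 states the lower bounds, and Section 4 discusses what remains open. Appendix A reviews related work and the origin of the tools. Appendices B and C contain the proofs.

## 2. Upper Bound: Algorithm and Guarantees

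The algorithm keeps a set $A$ of active arms, initially $[K]$. It halts as soon as $|A|=1$ and returns the remaining arm. It also keeps an *urn*, which initially holds one ball for each arm. We write $u_j$ for the current number of balls labelled $j$. Each elimination adds one ball, so the urn never holds more than $2K$ balls. Eliminated arms remain available as opponents.

Time is divided into *phases*, each with two integer parameters $(n,m)$. At the start of a phase, the *score* $z_i$ of each active arm is set to zero. A *batch* on $(i,j)$ consists of $n$ fresh duels. It is a *strike* if $j$ wins at least $n/2+2\sqrt n$ of them, and a *miss* otherwise.

**Subroutines.**

> **Probe$(i,j)$.** If $j=i$, fail. Otherwise play batches on $(i,j)$, adding 2 to $z_i$ for each strike and subtracting 1 for each miss, until one of the following occurs.
> - $z_i\ge m$. Remove $i$ from $A$, add a ball $j$ to the urn, and *succeed*.
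> - The misses of this call outnumber its strikes. Then *fail*.
>
> **Pursue$(j)$.** Start with a credit of $16m$. While the credit is positive, draw $i$ uniformly from $A\setminus\{j\}$ and call Probe$(i,j)$. Add $16m$ to the credit after a success, and subtract 1 after a failure.
>
> **Search$(i)$.** Call Probe$(i,j)$ on the opponents $j$ prescribed by the phase, one after another. At the first success, call Pursue$(j)$ and end the search.

**Algorithm 1.** For rounds $r=1,2,\dots$, set
$$\ell_r=\lceil\log(2r/\delta)\rceil,\qquad B_r=2^r\ell_r,\qquad\tau_r=\lceil\ell_r/K\rceil,$$
and run the following phases, skipping any with $n=0$. Within a phase, an arm takes its turn only if it is still active.

> 1. *Sampling phases* $k=0,\dots,\Lambda$. Take $m=2^k\ell_r$. Take $n=2^r$ if $k=0$, and $n=\lfloor2^{r-k}/\Lambda\rfloor$ otherwise. For each $i\in A$, call Search$(i)$ with $m$ opponents drawn successively from the urn, with replacement.
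> 2. *Sweep.* Take $m=2K\tau_r$ and $n=\lfloor B_r/m\rfloor$. For each $i\in A$, call Search$(i)$, going $\tau_r$ times through all the balls currently in the urn.
> 3. *Final phase.* Take $(n,m)=(2^r,\ell_r)$. For each $j\in A$, call Pursue$(j)$.

**Theorem 2.1.** *There is a universal constant $C$ such that the following holds for every $\delta\in(0,1/6]$ and every gap matrix with a Condorcet winner. Algorithm 1 halts almost surely. With probability at least $1-\delta$, it returns $i^*$ and*
$$N_\delta\le C\min_{\mathcal P}\big\{H_{\rm certify}(\mathcal P,\delta)+H_{\rm lil}(\mathcal P)+\Lambda\,H_{\rm explore}(\mathcal P,\delta)\big\}.$$

**Intuition for the guarantee.** Round $r$ costs $O(B_r)$ per active arm, and it can resolve margins of order $2^{-r/2}$. The rounds in which an arm's margin is not yet resolved account for $H_{\rm certify}+H_{\rm lil}$.

Once its margin is resolved, an arm forming its own group survives a round with probability at most $\exp(-cB_r/(\Lambda b_G))$. Its remaining cost therefore behaves like an exponential variable of mean $\Lambda b_G$. The $(1-\delta)$-quantile of a sum of such variables is of order $\Lambda H_{\rm explore}$.

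For a group with a shared witness, all members contribute to the search. When one of them finds the witness, the pursuit typically removes half of the group, and the new balls make the witness cheap to find again. This works unless the group is a very small part of $A$. Such groups are absorbed by a contraction argument.

The winner needs no search, because it stays active and gets its own pursuit in every final phase.

## 3. Instance-Dependent Lower Bounds

In this section, algorithms need only be $\delta$-correct on matrices with entries in $[-1/4,1/4]$. We prescribe the winner's gaps, the losses of every arm, and which arms share a witness. Only the identities of the witnesses are left free.

Let $K\ge10$ and let arm 1 be the winner. A *type* $\mathcal T$ consists of:

- winner gaps $w_2,\dots,w_K\in(0,1/4]$;
- a partition of $\{2,\dots,K\}$ into groups of at most $K/10$ arms;
- for each group $G$, a *profile* $1/4\ge v_1\ge\dots\ge v_d>0$, where $0\le d\le K/10$, and $d\le1$ if $|G|\ge2$.

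The dependence of $d$ and $v_s$ on $G$ is left implicit. A matrix *realizes* $\mathcal T$ if $\Delta_{1,i}=w_i$ for all $i\ne1$ and the following holds for each group $G$. There are distinct suboptimal arms $j_1,\dots,j_d$ with $\Delta_{j_s,i}=v_s$ for all $i\in G$, and no other suboptimal arm beats a member of $G$.

Put $v_{d+1}=0$ and
$$a_G(s)=\sum_{i\in G}\frac{L}{(w_i\vee v_s)^2}\quad(1\le s\le d+1),\qquad b_G(s)=\frac{K}{v_1^2+\dots+v_s^2}\quad(1\le s\le d).$$
Extend $b_G$ by $b_G(0)=\infty$ and $b_G(d+1)=0$. Define
$$H(\mathcal T,\delta)=\min_{(s_G):\,1\le s_G\le d+1}\Big\{\sum_G\big(a_G(s_G)+b_G(s_G)\big)+L\max_Gb_G(s_G)\Big\}.$$

Each choice of $(s_G)$ gives a plan for every realization. The members of $G$ with $w_i\ge v_{s_G}$ go to $S$, and the others, if any, form a group with witnesses $j_1,\dots,j_{s_G}$. So every realization has a plan with
$$H_{\rm certify}+H_{\rm explore}\le H(\mathcal T,\delta)\qquad\text{and}\qquad\gamma_i\ge w_i\ \text{ for all }i\ne1.\tag{4}$$

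**Theorem 3.1.** *Let $\delta\le10^{-3}$. For every type $\mathcal T$ and every $\delta$-correct algorithm, some realization $\boldsymbol\Delta$ of $\mathcal T$ satisfies*
$$\mathbb P_{\boldsymbol\Delta}\big(N_\delta>H(\mathcal T,\delta)/12000\big)\ge2\delta .$$

**Remarks.** Suppose $L\ge\max_i\log\log(e/w_i)$. By (4) and Theorem 2.1, the minimax $(1-\delta)$-quantile of the budget over the realizations of $\mathcal T$ lies between $cH(\mathcal T,\delta)$ and $C\Lambda H(\mathcal T,\delta)$. If moreover $\delta\le e^{-K}$, it is determined up to universal constants.

The theorem also shows that sharing has to enter the complexity measure. Matrix (3) realizes a type whose groups are all singletons, and that type has $H(\mathcal T,\delta)\ge16K(K-2)$. Thus any guarantee that depends only on the winner's row and on the sorted losses of each arm is $\Omega(K^2)$ on (3). Algorithm 1 uses $O(K\log K)$ duels there for fixed $\delta$.

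The next result concerns the factor $\Lambda$.

**Theorem 3.2.** *Let $\delta\le10^{-3}$ and $K\ge10^4L$. For every $\delta$-correct algorithm, there are a matrix $\boldsymbol\Delta$ with a CW and a plan $\mathcal P$ for it such that*
$$\mathbb P_{\boldsymbol\Delta}\Big(N_\delta>c\,\Lambda\big[H_{\rm certify}(\mathcal P,\delta)+H_{\rm lil}(\mathcal P)+H_{\rm explore}(\mathcal P,\delta)\big]\Big)\ge2\delta .$$

**Proof sketches.** For Theorem 3.1, we place the witnesses at random and erase those that are too expensive to find with high probability. The erasure changes the law of the observations by only a small multiple of $L$ in Kullback–Leibler divergence. The reduced instance is then hard with probability at least $1/2$. For Theorem 3.2, we consider about $\Lambda$ versions of one row, all equally costly to explore. We show that the information gathered on all of them together is only of the order available for a single one.

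## 4. Discussion

The high-probability cost of CW identification depends on how the losses are arranged across columns, as well as on their sizes within each row. One algorithm adapts to the best plan, with overhead $\Lambda$ on exploration.

Three points are not settled here. First, an iterated logarithm is unavoidable for the expected budget with two arms (Farrell, 1964), but we do not claim that $H_{\rm lil}$ must be paid for every arm. Second, Theorem 3.1 is a worst-case statement over the realizations of a type, and its hard matrices contain ties between suboptimal arms. An individual matrix may be easier, for instance when large positive entries let an arm discard opponents quickly. Third, plans do not exploit the full strength of a group in which many arms share many witnesses. We have made no attempt to optimize the constants.

## References

- S. Assadi and C. Wang (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. arXiv:2004.04666.
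- A. Carpentier and A. Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- K. Chandrasekaran and R. Karp (2014). Finding a most biased coin with fewest flips. *COLT*.
- B. Chen and P. Frazier (2017). Dueling bandits with weak regret. *ICML*.
- R. H. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- B. Haddenhorst, V. Bengs and E. Hüllermeier (2021). Identification of the generalized Condorcet winner in multi-dueling bandits. *NeurIPS*.
- K. Jamieson, D. Haas and B. Recht (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- J. Katz-Samuels and K. Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
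- Z. Li and W. C. Cheung (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- A. Maiti, R. Boczar, K. Jamieson and L. Ratliff (2024). Near-optimal pure exploration in matrix games: a generalization of stochastic bandits and dueling bandits. *AISTATS*.
- E. M. Saad, V. Thuot and N. Verzelen (2026). The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.
- P. Wang and Y.-X. Ding (2026). Tree-guided identify-then-exploit: a unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799.

## Appendix A. Comparison to Related Work

**Expected budget.** Karnin (2016) bounds the expected budget with leading term of order $L\sum_{i\ne i^*}\Delta_{i,(1)}^{-2}$, which matches the lower bound of Haddenhorst et al. (2021). Wang and Ding (2026) obtain an expected budget $O(K\Delta^{-2}\log(1/(\delta\Delta)))$, where $\Delta$ is the smallest absolute gap over all pairs. Such results do not give sharp bounds on the $(1-\delta)$-quantile, which STV show can be much larger than the expectation.

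**A single row.** Finding one opponent that beats a given arm is a good-arm identification problem. See Katz-Samuels and Jamieson (2020), and Li and Cheung (2026), who determine its expected cost up to polylogarithmic factors.

**Origin of the tools.** Abandoning a candidate when a random walk falls below a barrier is standard in the search for a biased coin (Chandrasekaran and Karp, 2014). Jamieson et al. (2016) adapt to unknown rarity and gap in that problem with a logarithmic overhead, and our sampling phases follow the same principle. The credit in Pursue is related to the budget of the "king" in Assadi and Wang (2020), and to the winner-stays rule of Chen and Frazier (2017). Theorem 3.2 is similar in spirit to the fixed-budget lower bound of Carpentier and Locatelli (2016).

The split into exploration and certification is taken from STV. So are four devices in Appendix C: comparison with a matrix that has two unbeaten arms, truncation of the algorithm, averaging over the positions of the negative entries, and a cyclic block construction. An arm-by-arm minimum involving the winner's gaps appears in a lower bound in their Appendix F.6, without a matching algorithm.

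## Appendix B. Proof of Theorem 2.1

Since $\delta\le1/6$, we have $\ell_r\ge3$ and $\ell_{r+1}\le\ell_r+1$. Therefore
$$2B_r\le B_{r+1}\le3B_r,\qquad\sum_{r\ge1}e^{-2\ell_r}\le\sum_{r\ge1}\frac{\delta^2}{4r^2}\le\frac\delta{10}.\tag{5}$$
We repeatedly use Ville's inequality: a nonnegative supermartingale started at $x$ reaches level $y$ with probability at most $x/y$.

### B.1 Cost of a round and safety of the winner

**Lemma B.1.** *Round $r$ uses at most $400|A_r|B_r$ duels, where $A_r$ is the active set at its start.*

*Proof.* Consider any moment in a phase that started with $a$ active arms. Let $N_+$, $N_-$ and $F$ be the numbers of strikes, misses and failed probes so far in the phase.

Each elimination creates at most $16m$ units of credit. Apart from this, each arm accounts for at most $m$ probes in its own search, or for $16m$ units of initial credit in a final phase. Hence $F\le32am$.

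Within a probe, the misses exceed the strikes only upon failure, and then by one. So $N_-\le N_++F$. No score exceeds $m+1\le2m$, so $2N_+-N_-\le2am$. It follows that $N_+\le34am$ and $N_++N_-\le100am$. The phase thus uses at most $100amn$ duels.

Finally, $mn\le B_r$ for sampling phase $0$, the sweep and the final phase, and $mn\le B_r/\Lambda$ for each of the other $\Lambda$ phases. ∎

**Lemma B.2.** *The probability that $i^*$ is ever eliminated is at most $2\delta/5$.*

*Proof.* By Hoeffding's inequality, a batch on $(i^*,j)$ is a strike with probability at most $e^{-8}$. Since $e^{-8}e^4+e^{-2}<1$, the process $\exp(2z_{i^*})$ is a supermartingale within each phase. A phase therefore eliminates $i^*$ with probability at most $e^{-2m}$. Over round $r$, these probabilities sum to at most
$$\sum_{k\ge0}e^{-2^{k+1}\ell_r}+2e^{-2\ell_r}\le4e^{-2\ell_r}.$$
Now apply (5). ∎

### B.2 Probes and pursuits

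The probabilities in the next two lemmas are conditional on the history at the start of the call.

**Lemma B.3.** *If $j$ beats $i$ and $n\Delta_{j,i}^2\ge16$, then Probe$(i,j)$ fails with probability at most $\exp(-n\Delta_{j,i}^2/4)\le1/2$.*

*Proof.* We have $2\sqrt n\le n\Delta_{j,i}/2$, so a batch is a miss with probability $q\le\exp(-n\Delta_{j,i}^2/2)$. By the gambler's ruin formula, the misses ever outnumber the strikes with probability $q/(1-q)\le2q\le\exp(-n\Delta_{j,i}^2/4)$. ∎

Every probe ends, by Lemma B.1, so a probe that does not fail succeeds.

**Lemma B.4.** *Let a set $D$ and a number $\rho\in[1/(2m),1]$ be determined at the start of Pursue$(j)$. Suppose $j$ beats each $i\in D$, with $n\Delta_{j,i}^2\ge16$. With probability at least $1-e^{-4m\rho}$, either the algorithm halts during the pursuit, or at some moment of the pursuit*
$$|A\cap D|\le\rho\,|A\setminus\{j\}|.$$

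*Proof.* Until one of these events occurs, each probe succeeds with conditional probability at least $p=\rho/2$, by Lemma B.3. Since $mp\ge1/4$,
$$(1-p)e^{p/2}+pe^{-8mp}\le e^{-p/2}+pe^{-2}\le1-\tfrac38p+pe^{-2}\le1 .$$
So $\exp(-p\cdot\text{credit}/2)$ is a supermartingale up to that time. It starts at $e^{-4m\rho}$ and equals 1 if the credit runs out. Ville's inequality completes the proof. ∎

**Lemma B.5.** *Let $0<v\le1/2$ and $2^rv^2\ge16$. Round $r$ contains a phase with $nv^2\ge16$ that is either*

- *the sweep, with $\tau_rn\ge B_r/(4K)$, or*
- *a sampling phase with $m\ge B_rv^2/(64\Lambda)$.*

*Proof.* Put $x=2^rv^2$. We use $\lfloor y\rfloor\ge y/2$ for $y\ge1$.

If $x\ge64(1+K/\ell_r)$, the sweep has $m\le2(K+\ell_r)\le B_rv^2/32$. Then $n\ge B_r/(2m)$, which gives both required inequalities.

If $x<64\Lambda$, sampling phase $0$ works, since it has $nv^2=x$ and $m=B_rv^2/x$.

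In the remaining case, $64\Lambda\le x<64(1+K/L)$. Take $k=\lfloor\log_2(x/(32\Lambda))\rfloor\ge1$. As $\Lambda\ge2$, we have $2^k\le1+K/L$, so $k\le\Lambda$. Sampling phase $k$ has $nv^2\ge x/(2^{k+1}\Lambda)\ge16$ and $m=2^k\ell_r\ge x\ell_r/(64\Lambda)$. ∎

### B.3 Controlling all the searches

Fix a plan. A *step* is one probe called directly by Search, together with the choice of its opponent and the pursuit that follows a success. Number the steps $t=1,2,\dots$ over the whole run.

Consider a step of Search$(i)$, where $i$ belongs to a group $G$. Call $j\in W_G$ *usable* if $n\Delta_{j,G}^2\ge16$. The step is a *hit* if its opponent is a usable witness and its probe succeeds. Using the state at the start of the step, define
$$h_t=\begin{cases}\dfrac1{4K}\displaystyle\sum_{j\text{ usable}}u_j&\text{in a sampling phase},\\[3mm] n\Delta_{j,G}^2/4&\text{in a sweep, if the scheduled opponent $j$ is a usable witness},\\[1mm]0&\text{otherwise},\end{cases}$$
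$$\beta_t=\begin{cases}b_G&\text{if }|G|=1,\\ (b_G/u_j)\,\mathbf 1\{m|A\cap G|\ge|A|\}&\text{if }|G|\ge2\text{ and }W_G=\{j\}.\end{cases}$$
For arms in no group, set $h_t=\beta_t=0$; their steps are never hits. By Lemma B.3 and the bound $2K$ on the size of the urn,
$$\mathbb P(\text{step $t$ is not a hit}\mid\text{past})\le e^{-h_t}.\tag{6}$$
Let $Y$ be the sum of $\beta_th_t$ over all steps that are not hits. Put $b_\Sigma=\sum_Gb_G$ and $b_{\max}=\max_Gb_G$, both zero if there are no groups.

**Lemma B.6.** *For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$Y\le16b_\Sigma+4b_{\max}\log(1/\eta).$$

*Proof.* We may assume that the plan has a group. Call a hit *decisive* if, by the end of the step, the algorithm has halted or $|A\cap G|$ has fallen to at most half of its value at the start of the step.

*Step 1: a hit with $\beta_t>0$ is decisive with conditional probability at least $1/2$.* This is immediate if $|G|=1$. Otherwise take $\rho=|A\cap G|/(2|A|)$, evaluated at the start of the step. Since $\beta_t>0$, we have $\rho\ge1/(2m)$. Lemma B.4 with $D=G$ gives probability at least $1-e^{-2}$.

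*Step 2: the weights $\beta_t$ of the decisive hits sum to at most $4b_\Sigma$.* A singleton group has at most one hit. For a larger group with witness $j$, put $g=|A\cap G|$ and
$$\Phi=\frac g{g+u_j}\in[0,1],$$
and set $\Phi=0$ once the algorithm halts. This quantity never increases.

Every elimination during a hit of this group adds a ball $j$, so $g+u_j$ does not decrease during that step. A decisive hit therefore at least halves $\Phi$. As $g\ge1$ and $u_j\ge1$ at the start of the step, $\Phi$ drops by at least $1/(2(1+u_j))\ge1/(4u_j)$. The values $1/u_j$ at the decisive hits thus sum to at most 4, which proves the claim.

*Step 3: a supermartingale.* Let $\theta_t=\beta_t/(4b_{\max})\in[0,1/4]$. Define $\xi_t=e^{\theta_th_t}$ if step $t$ is not a hit, $\xi_t=1-2\theta_t$ if it is a decisive hit, and $\xi_t=1$ otherwise. By (6) and Step 1,
$$\mathbb E[\xi_t\mid\text{past}]\le e^{-(1-\theta_t)h_t}+(1-e^{-h_t})(1-\theta_t)\le1 .$$
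The last inequality is the convexity bound $e^{-(1-\theta)h}\le\theta+(1-\theta)e^{-h}$.

By Ville's inequality, with probability at least $1-\eta$, all partial products of the $\xi_t$ are at most $1/\eta$. Since $1-2\theta\ge e^{-4\theta}$ on $[0,1/4]$, Step 2 then gives
$$\frac Y{4b_{\max}}-\frac{4b_\Sigma}{b_{\max}}\le\log(1/\eta).\qquad∎$$

Let $A_r'$ be the active set at the start of the final phase of round $r$. Let $Y_{G,r}$ be the part of $Y$ that comes from searches by members of $G$ in round $r$, and let $Y_r=\sum_GY_{G,r}$.

**Lemma B.7.** *If the final phase of round $r$ is reached and $2^r\gamma_G^2\ge16$, then*
$$B_r|G\cap A_r'|\le256\Lambda\,Y_{G,r}+64\Lambda\,b_G\frac{|A_r|}K\,\mathbf 1\{|G|\ge2\}.$$

*Proof.* Let $i\in G\cap A_r'$. All probes in its searches during round $r$ have failed, so $A$ and the urn were constant during each of these searches.

Each $h_t$ is a sum of contributions from usable witnesses. For $j\in W_G$, take the phase given by Lemma B.5 with $v=\Delta_{j,G}$. During Search$(i)$ in that phase, the contributions of $j$ add up to $mu_j/(4K)$ if it is a sampling phase, and to $u_j\tau_rnv^2/4$ if it is the sweep. In both cases, the total is at least
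$$\frac{u_jB_r\Delta_{j,G}^2}{256\Lambda K}.\tag{7}$$

If $|G|=1$, multiply (7) by $b_G$, use $u_j\ge1$, and sum over $j\in W_G$. This gives $Y_{G,r}\ge B_r/(256\Lambda)$.

Now let $|G|\ge2$, so that there is one witness and one selected phase. Suppose $m|A\cap G|\ge|A|$ holds in that phase during the search of every $i\in G\cap A_r'$. Then (7) shows that each such $i$ contributes at least $B_r/(256\Lambda)$ to $Y_{G,r}$, and the claim follows.

Otherwise $m|A\cap G|<|A|$ during one of these searches. Then $m<K$, so the phase is not the sweep. Hence
$$|G\cap A_r'|\le\frac{|A_r|}m\le\frac{64\Lambda|A_r|}{B_r\gamma_G^2}=\frac{64\Lambda b_G|A_r|}{KB_r}.\qquad∎$$

### B.4 Conclusion

*Termination.* Take the plan in which every suboptimal arm is a group with witness $i^*$. By Lemma B.6, $Y$ is almost surely finite. If the algorithm never halted, every $A_r'$ would contain a suboptimal arm. Lemma B.7 would then give $Y\ge B_r/(256\Lambda)$ for all large $r$, which is impossible.

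*The good event.* Now fix a plan attaining the minimum in the theorem, and let $D_r=\{i\in S:2^r\gamma_i^2\ge16\}$. Consider the following three events.

1. The arm $i^*$ is never eliminated.
2. For every $r$, if Pursue$(i^*)$ is called in the final phase of round $r$, then the conclusion of Lemma B.4 holds for this call with $D=D_r$ and $\rho=1/2$.
3. $Y\le16H_{\rm explore}(\mathcal P,\delta)$.

The first fails with probability at most $2\delta/5$, by Lemma B.2. The second fails with probability at most $\delta/10$, by Lemma B.4 and (5). The third fails with probability at most $\delta/2$, by Lemma B.6 with $\eta=\delta/2$. We work on their intersection, which has probability at least $1-\delta$. On it, the output is $i^*$.

*A recursion for the cost.* Let $x_r=(|A_r|-1)B_r$ if round $r$ starts, and $x_r=0$ otherwise. Since $|A_r|\le2(|A_r|-1)$ in every round that starts, Lemma B.1 gives $N_\delta\le800\sum_rx_r$. Let $f_r$ be the number of suboptimal arms with $2^r\gamma_i^2<16$.

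Suppose that round $r+1$ starts. At some moment of the final phase of round $r$, at most half of the active suboptimal arms were in $D_r$. Therefore
$$|A_{r+1}|-1\le2\,\big|A_r'\setminus(D_r\cup\{i^*\})\big|\le2f_r+2\sum_{G:\,2^r\gamma_G^2\ge16}|G\cap A_r'|.$$
Multiply by $B_{r+1}\le3B_r$ and apply Lemma B.7. With $X=1536\Lambda b_\Sigma/K$, we obtain
$$x_{r+1}\le6f_rB_r+1536\Lambda Y_r+\tfrac12(|A_r|-1)X .$$
If $B_r\ge X$, the last term is at most $x_r/2$. If $B_r<X$, we use the trivial bound $x_{r+1}\le3KB_r$ instead. In all cases,
$$x_{r+1}\le\tfrac12x_r+6f_rB_r+1536\Lambda Y_r+3KB_r\mathbf 1\{B_r<X\}.$$
We have $x_1=f_1B_1$, and $\sum_{r:B_r<X}B_r\le2X$ by (5). Summing over $r$ yields
$$\sum_rx_r\le14\sum_rf_rB_r+3072\Lambda Y+12KX\le14\sum_rf_rB_r+C\Lambda H_{\rm explore}(\mathcal P,\delta).$$

Finally, let $r_i$ be the largest $r$ with $2^r\gamma_i^2<16$. Then $\ell_{r_i}\le C(L+\log\log(e/\gamma_i))$, and so
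$$\sum_rf_rB_r\le\sum_{i\ne i^*}2B_{r_i}\le\sum_{i\ne i^*}\frac{32\,\ell_{r_i}}{\gamma_i^2}\le C\big(H_{\rm certify}(\mathcal P,\delta)+H_{\rm lil}(\mathcal P)\big).$$
This proves Theorem 2.1. ∎

## Appendix C. Proofs of Section 3

### C.1 Change-of-measure tools

Fix a $\delta$-correct algorithm with $\delta\le10^{-3}$, and write $N=N_\delta$. We use two standard facts:
$$\mathrm{kl}(\tfrac12,\tfrac12+v)=-\tfrac12\log(1-4v^2)\le3v^2\qquad(|v|\le\tfrac14),\tag{8}$$
$$\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb Q,\mathbb P)}.\tag{9}$$
The second follows from the data-processing bound $\mathrm{KL}(\mathbb Q,\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

We often consider events $\{N<\infty,\ N'\le t\}$, where $N'$ counts the duels on a fixed set of pairs. To compare their probabilities, we interrupt the algorithm just before $N'$ would exceed $t$ or the total number of duels would exceed $T$. We then let $T\to\infty$. All likelihood ratios and divergences below refer to runs of bounded length.

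**Lemma C.1** (as in STV). *If a matrix with entries in $[-1/4,1/4]$ has two nonnegative rows, then $\mathbb P(N<\infty)\le2\delta$.*

*Proof.* Let $i$ be either row. Raising its off-diagonal zeros to $\epsilon>0$, and adjusting column $i$, makes $i$ the CW. Letting $\epsilon\to0$ at fixed $T$ shows that the algorithm stops by time $T$ with an output other than $i$ with probability at most $\delta$. Every output differs from at least one of the two rows. Add the two bounds and let $T\to\infty$. ∎

**Lemma C.2.** *Let $N_k\ge0$ be finitely many random variables, and let $t_k>0$. If $\mathbb P(N<\infty,\ N_k\le t_k)\le\alpha$ for all $k$, then*
$$\mathbb P\Big(N<\infty,\ \sum_kN_k\le\tfrac12\sum_kt_k\Big)\le2\alpha .$$

*Proof.* On this event, $\sum_kt_k\mathbf 1\{N<\infty,\ N_k\le t_k\}\ge\frac12\sum_kt_k$. Apply Markov's inequality. ∎

**Lemma C.3.** *Consider a matrix with entries in $[-1/4,1/4]$ and a CW. Let $i\ne i^*$ and $\gamma=\max_j\Delta_{j,i}$. Let $N_i$ count the duels between $i$ and the arms that beat it. Then*
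$$\mathbb P\big(N<\infty,\ N_i\le L/(40\gamma^2)\big)\le1/15 .$$

*Proof.* Let $\mathbb Q$ be the law obtained by turning these pairs into ties. Rows $i$ and $i^*$ are then nonnegative, so $\mathbb Q(N<\infty)\le2\delta$. Let $R$ be the likelihood ratio of $\mathbb P$ with respect to $\mathbb Q$ for the interrupted run.

Under $\mathbb Q$, each duel counted by $N_i$ multiplies $R^2$ by a factor of conditional mean at most $1+4\gamma^2$. Other duels leave $R$ unchanged. So $\mathbb E_{\mathbb Q}R^2\le e^{L/10}$. By Cauchy–Schwarz, the probability in question is at most $\sqrt{2\delta^{9/10}}\le1/15$. ∎

### C.2 Proof of Theorem 3.1

*Step 1: a random realization.* Split $\{2,\dots,K\}$ into three unions of groups $V_0,V_1,V_2$, each with at least $K/5$ arms. To do so, fill $V_0$ and then $V_1$ group by group until each reaches $K/5$. Each then has fewer than $3K/10$ arms, which leaves at least $K/5$ for $V_2$.

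The *pool* of a group $G\subseteq V_a$ is $V_{a+1}$, with indices modulo 3. Independently for each group, choose $j_1,\dots,j_d$ uniformly without replacement from its pool. Assign the gaps prescribed by $\mathcal T$, and make all remaining pairs ties. Let $\mathbb P$ be the law of the run, averaged over these choices.

Let $N_G$ count the duels between a member of $G$ and either arm 1 or an arm of the pool of $G$. The corresponding sets of pairs are disjoint for different groups. So the construction is consistent, and $\sum_GN_G\le N$.

*Step 2: erasing witnesses.* Let $\mathbb P'$ be obtained by turning the first $\sigma_G\in\{0,\dots,d\}$ profile entries of each group into ties. We claim that, for every run of bounded length,
$$\mathrm{KL}(\mathbb P',\mathbb P)\le30\sum_G\frac{\mathbb E'[N_G]}{b_G(\sigma_G)}.\tag{10}$$

Condition on the witnesses that are not erased. The matrix behind $\mathbb P'$ is then fixed, while each erased witness is uniform over at least $K/5-K/10=K/10$ arms. By (8), the divergence of one duel counted by $N_G$, averaged over the erased witnesses, is at most
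$$\frac{10}K\cdot3\,(v_1^2+\dots+v_{\sigma_G}^2)=\frac{30}{b_G(\sigma_G)}.$$
The chain rule and the joint convexity of the divergence give (10).

*Step 3: a bound with constant probability.* Put $h_G=\min_{1\le s\le d+1}(a_G(s)+b_G(s))$. We show that, for every type,
$$\mathbb P\Big(N>\frac1{6000}\sum_Gh_G\Big)\ge\frac12 .\tag{11}$$

Fix $G$, and let $s\ge1$ be the smallest index with $a_G(s)\ge h_G/2$. It exists because $a_G(d+1)\ge h_G$. By minimality, $b_G(s-1)\ge h_G/2$.

Let $\mathbb P^G$ be the law in which the first $s-1$ entries of this group alone are erased. Under $\mathbb P^G$, the largest loss of $i\in G$ is $w_i\vee v_s$. Lemmas C.3 and C.2 give
$$\mathbb P^G\big(N<\infty,\ N_G\le a_G(s)/80\big)\le2/15 .$$

Let $t_G=h_G/3000$, which is at most $a_G(s)/80$, and interrupt the run before $N_G$ exceeds $t_G$. By (10), $\mathrm{KL}(\mathbb P^G,\mathbb P)\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. Hence
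$$\mathbb P(N<\infty,\ N_G\le t_G)\le7/30 .$$
Applying Lemma C.2 across the groups proves (11).

*Step 4: the quantile.* Write $H=H(\mathcal T,\delta)$. For each group, let $s_G^\circ$ be the smallest $s\in\{1,\dots,d+1\}$ with $b_G(s)\le H/(2L)$. Let $\mathbb P'$ erase the first $s_G^\circ-1$ entries of every group.

Then $\mathbb P'$ is the random realization of a type with shortened profiles. Shortening does not change the remaining values of $a_G$, and can only increase those of $b_G$. The quantities $h_G'$ of the shortened type therefore satisfy
$$h_G'\ge\min_{s\ge s_G^\circ}\big(a_G(s)+b_G(s)\big).$$
Since $b_G$ is nonincreasing, the minimizers on the right have $b_G(s)\le H/(2L)$. Using them in the definition of $H$ gives $H\le\sum_Gh_G'+H/2$. With $T=H/12000$, inequality (11) thus yields $\mathbb P'(N>T)\ge1/2$.

Every group has $b_G(s_G^\circ-1)>H/(2L)$. For the run interrupted at time $T$, inequality (10) gives
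$$\mathrm{KL}(\mathbb P',\mathbb P)\le60LT/H=L/200 .$$
By (9), $\mathbb P(N>T)\ge\delta^{1/100}/4\ge2\delta$. Some realization in the support of $\mathbb P$ satisfies the same bound. ∎

### C.3 Proof of Theorem 3.2

*Step 1: construction.* Let $M=\lfloor\frac14\log_2(K/L)\rfloor$, so that $M\ge c\Lambda$. Put $\lambda=K^{-3}$ and, for $1\le k\le M$,
$$p_k=\frac{8L\,4^k}{K-2},\qquad v_k=\sqrt{\lambda/p_k}.$$
Then $p_k\le16\sqrt{L/K}\le1/4$ and $K^{-3/2}\le v_k\le1/4$.

Under $\mathbb Q$, arm 1 beats each arm $j\ge3$ by $1/4$, and all other pairs are tied. Under $\mathbb P_k$, we also *mark* each $j\ge3$ independently with probability $p_k$, and set $\Delta_{j,2}=v_k$ for the marked arms.

*Step 2: an information bound.* We claim that, for a run of length at most $T$,
$$\sum_{k=1}^M\mathrm{KL}(\mathbb Q,\mathbb P_k)\le150\lambda T .\tag{12}$$

All expectations in this step are under $\mathbb Q$. Let $N_j$ count the duels between $j$ and 2. Let $Z_j$ be the running number of wins minus losses of $j$ in these duels, and let $Z_j^*$ be its maximum over the run. Doob's inequality gives $\mathbb E(Z_j^*)^2\le4\,\mathbb EN_j$.

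Let $R_{j,k}$ be the final likelihood ratio of these duels for gap $v_k$ against gap $0$. It has mean one. The likelihood ratio of $\mathbb P_k$ with respect to $\mathbb Q$ is $\prod_j(1+p_k(R_{j,k}-1))$. With $\phi(x)=x-\log(1+x)\ge0$, it follows that
$$\mathrm{KL}(\mathbb Q,\mathbb P_k)=\sum_{j\ge3}\mathbb E\,\phi\big(p_k(R_{j,k}-1)\big).$$
Fix $j$ and $k$, and write $R=R_{j,k}$. We split the expectation in two.

On $\{R\le2\}$, we have $\phi(p_k(R-1))\le p_k^2(R-1)^2\le4p_k^2\,\phi(R-1)$. By (8), $\mathbb E\,\phi(R-1)=\mathbb E[-\log R]\le3v_k^2\,\mathbb EN_j$. This part is therefore at most $12\lambda p_k\,\mathbb EN_j$. Its sum over $k$ is at most $4\lambda\,\mathbb EN_j$.

On $\{R>2\}$, we have $\phi(p_k(R-1))\le p_kR$. When the running likelihood ratio first exceeds 2, it is at most 3. It is also always at most $\exp(2v_kZ_j)$, so $Z_j\ge1/(3v_k)$ at that time. By optional stopping,
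$$\mathbb E\big[R\,\mathbf 1\{R>2\}\big]\le3\,\mathbb Q\big(v_k^{-2}\le9(Z_j^*)^2\big).$$
Now $p_k=\lambda v_k^{-2}$, and the numbers $v_k^{-2}$ form a geometric sequence of ratio 4. The sum of this part over $k$ is thus at most
$$3\lambda\cdot12\,\mathbb E(Z_j^*)^2\le144\lambda\,\mathbb EN_j .$$
Summing both parts over $j$ proves (12).

*Step 3: conclusion.* Take $T=ML/(600\lambda)$. By (12), some $k$ has $\mathrm{KL}(\mathbb Q,\mathbb P_k)\le L/4$. Rows 1 and 2 are nonnegative under $\mathbb Q$, so $\mathbb Q(N>T)\ge1/2$ by Lemma C.1. Then (9) gives $\mathbb P_k(N>T)\ge\sqrt\delta/4$.

The expected number of marks is $p_k(K-2)\ge32L$. By Chernoff's bound, fewer than half this many arms are marked with probability at most $\delta^4$. Since $\sqrt\delta/4-\delta^4>2\delta$, there is a fixed marking with at least $p_k(K-2)/2$ marks for which $\mathbb P(N>T)>2\delta$. By continuity at the fixed horizon $T$, this remains true when $\Delta_{1,2}$ is raised to a small $\epsilon>0$. Arm 1 is then the CW.

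For this matrix, take the plan with $S=\{3,\dots,K\}$ and the single group $\{2\}$, whose witnesses are the marked arms. It has $b_{\{2\}}\le4/\lambda$, so $H_{\rm explore}\le8L/\lambda$. Moreover, since $p_k\le16\sqrt{L/K}$,
$$H_{\rm certify}+H_{\rm lil}\le C(L+\log\log K)\,(K+p_k/\lambda)\le CL/\lambda .$$
As $T\ge c\Lambda L/\lambda$, the theorem follows. ∎
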